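# A Sharp Moment Threshold for Indirect Adaptive Asynchronous Value Iteration with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gullapalli and Barto proved that asynchronous value iteration with a look-up table still converges with probability one when the true model is replaced by consistent estimates. They left function approximation open. We show that their theorem fails for linear approximators, and we locate the failure exactly in the following setting. States are backed up one at a time, with fixed step sizes, in an order given by a Markov chain with positive transition probabilities. The optimal policy is unique, its value function is representable, and the non-adaptive algorithm converges geometrically in some moment. Let $\kappa$ be the supremum of the orders of the moments in which the linearized algorithm is stable. Suppose that $t$ backups are accompanied by a constant times $t^{2\beta}$ observations of each state-action pair, where $0<\beta\le 1/2$. Under non-degeneracy conditions on the features and the noise, the maximum-likelihood version converges with probability one if and only if $\beta\kappa>1$. With one backup per observation, this criterion is mean-square stability. In a two-state on-policy example, the non-adaptive algorithm converges exponentially fast and the adaptive one is unbounded, both with probability one.

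# 1 INTRODUCTION

An indirect adaptive method estimates a model of a Markov decision problem (MDP) from experience and applies dynamic programming to the current estimate. For discounted problems and look-up tables, this substitution is harmless (Gullapalli & Barto, 1994). If asynchronous value iteration (VI) converges with the true model, every action is tried infinitely often, and the estimates are bounded and consistent, then the adaptive algorithm converges with probability one (w.p. 1). Gullapalli and Barto asked what happens when a function approximator replaces the table.

Later positive results rest on contraction and non-expansion properties (Gordon, 1995; Szepesvári & Littman, 1999) or on decreasing step sizes (Sutton, Szepesvári, Geramifard, & Bowling, 2008; Wan et al., 2019). The classical counterexamples (Baird, 1995; Tsitsiklis & Van Roy, 1996) do not answer the question, because they diverge even with the true model. What remains is whether *estimating the model* can destroy the convergence of an algorithm that would otherwise converge.

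We show that it can. In the setting of Section 2, and under the non-degeneracy conditions of Section 3, we give a necessary and sufficient condition for convergence w.p. 1, including the critical case. We also find the exact exponent of the almost-sure rate of convergence.

# 2 ASYNCHRONOUS VI WITH A LINEAR APPROXIMATOR

Consider a finite MDP with states $1,\dots,n$, discount factor $\gamma<1$, and model $M=(p,r)$. Values are stored as $V_\theta(x)=\phi(x)^\top\theta$, where the feature vectors $\phi(x)$ are nonzero and span $\mathbb R^d$. At step $t$, the state $x=x_t$ is backed up using an estimate $\hat M_t=(\hat p_t,\hat r_t)$:

$$\theta_t=\theta_{t-1}+\alpha_x\phi(x)\Big[\max_a\Big\{\hat r_t(x,a)+\gamma\sum_y\hat p^a_t(x,y)V_{\theta_{t-1}}(y)\Big\}-V_{\theta_{t-1}}(x)\Big].\tag{1}$$

The step sizes $\alpha_x>0$ are fixed. The choice $\alpha_x=\|\phi(x)\|^{-2}$ gives a *full backup*, which for a look-up table is the update of Gullapalli and Barto. The *non-adaptive* algorithm is (1) with $\hat M_t=M$. We assume the following throughout.

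**(A1)** The optimal value function is $V^*=V_{\theta^*}$ for some $\theta^*$, and each state $x$ has a unique optimal action $\pi(x)$.

**(A2)** Given the history up to step $t$, including $\hat M_t$, the state $x_{t+1}$ has distribution $K(x_t,\cdot)$. Here $K$ is a fixed stochastic matrix with positive entries.

**(A3)** For some $q>0$, $C<\infty$ and $\lambda<1$, the non-adaptive algorithm satisfies $E\|\theta_t-\theta^*\|^q\le C\lambda^t\|\theta_0-\theta^*\|^q$ for all $\theta_0$, $x_0$ and $t$.

The order $q$ in (A3) can be arbitrarily small. When there is only one action, (A3) is equivalent to convergence w.p. 1 from every start (Appendix A.3).

Near $\theta^*$, a non-adaptive backup of $x$ multiplies the error $\theta-\theta^*$ by

$$A_x=I-\alpha_x\phi(x)\psi(x)^\top,\qquad \psi(x)=\phi(x)-\gamma\sum_y p^{\pi(x)}(x,y)\phi(y).$$

Define

$$\rho(q)=\lim_{k\to\infty}\Big(\max_x E\big[\|A_{x_k}\cdots A_{x_1}\|^q\mid x_0=x\big]\Big)^{1/k},\qquad \kappa=\sup\{q>0:\rho(q)<1\}.$$

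Assumption (A3) implies $0<\kappa\le\infty$.

# 3 THE CONVERGENCE THRESHOLD

Let $\delta_t=\|\hat M_t-M\|$ be the largest error in an entry of the model. The Bellman error of the estimate at $V^*$ is

$$\xi_t(x)=\hat r_t(x,\pi(x))+\gamma\sum_y\hat p_t^{\pi(x)}(x,y)V^*(y)-V^*(x).$$

The part of it that no change of $\theta$ can absorb, to first order, has size

$$D_t=\min_{v\in\mathbb R^d}\max_x|\xi_t(x)-\psi(x)^\top v|.$$

**Theorem 1** *Assume (A1)–(A3). Let $\beta>0$ and $s^*=\beta-1/\kappa$, and consider the following conditions:*

*1) for every $\beta'<\beta$, w.p. 1, $\delta_t\le t^{-\beta'}$ for all large $t$;*

*2) for some $c_0>0$, w.p. 1, $\|\hat M_t-\hat M_{t-1}\|\le t^{-\beta-c_0}$ for all large $t$;*

*3) $\lim_{\epsilon\downarrow0}\limsup_{t\to\infty}P(D_t<\epsilon t^{-\beta})=0$;*

*4) the matrices $A_x$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.*

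*Then the following hold for every $\theta_0$.*

*(a) Under condition 1, $\theta_t\to\theta^*$ in probability. If $\beta\kappa>1$, then $t^s\|\theta_t-\theta^*\|\to0$ w.p. 1 for every $s<s^*$.*

*(b) Suppose that conditions 1–4 hold and $\kappa<\infty$. If $\beta\kappa>1$, then $\limsup_t t^{s^*}\|\theta_t-\theta^*\|=\infty$ w.p. 1. If $\beta\kappa\le1$, then w.p. 1 the sequence $\theta_t$ has no limit.*

*(c) If there is only one action, the rate statements in (a) and (b) hold, under their respective conditions, for $\beta\kappa\le1$ as well. Under conditions 1–4, $\theta_t$ is then unbounded w.p. 1.*

**Proof** See Appendix A.2.

# 4 DISCUSSION

The intuition is as follows. A run of backups magnifies an error by a factor $u$ with probability about $u^{-\kappa}$. With the true model, the error decays so quickly that late runs have almost nothing to magnify. An estimated model keeps supplying errors of size $t^{-\beta}$. These grow to order one with probability about $t^{-\beta\kappa}$, which is summable exactly when $\beta\kappa>1$.

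Power-law tails in random linear recursions go back to Kesten (1973) and Goldie (1991). They are known to arise in stochastic approximation with fixed step sizes (Gürbüzbalaban, Şimşekli, & Zhu, 2021; Durmus et al., 2021). The closest result we know is that of Berkolaiko and Rodkina (2006). They relate almost-sure convergence of a scalar recursion with a deterministic decaying forcing term to the moments of its independent multipliers. Here the multipliers are Markov-dependent matrices and the update contains a maximum. The forcing terms can cancel one another, can depend on the backups, and also perturb the multipliers. Lemma 1 below is a standard quasi-multiplicativity argument (e.g., Feng, 2009), and Lemma 2 adapts the symmetrization used for perpetuities (see Goldie, 1991).

Conditions 1–3 hold for maximum-likelihood estimates under the hypotheses of Theorem 2 below. Condition 4 is automatic when $d=1$. It also holds whenever $\psi(y)^\top\phi(x)\neq0$ for all $x\ne y$, which for given $p$ and $\pi$ is true of almost every choice of features. To see this, note that the vectors $\psi(x)$ span $\mathbb R^d$. A nonzero invariant subspace therefore contains some $\phi(x)$, and hence every $\phi(y)$.

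# 5 EXAMPLES

Suppose that $\hat M_t$ consists of the empirical transition frequencies and mean rewards from the first $N_t(x,a)$ observations of each pair. Suppose also that rewards are bounded and that at most one observation arrives per step. We say that the data *arrive at rate* $\beta\in(0,1/2]$ if each $N_t(x,a)/t^{2\beta}$ converges w.p. 1 to a positive constant.

The case $\beta=1/2$ includes adaptive real-time dynamic programming (ARTDP) (Barto, Bradtke, & Singh, 1995) with a fixed policy that gives every action positive probability. Assumption (A2) holds there if each step has a fixed positive probability of starting a new trial at a uniformly random state. Smaller values of $\beta$ describe agents that perform more and more backups between observations. At every rate, all actions are tried infinitely often and the estimates are bounded and consistent, as Gullapalli and Barto require.

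**Theorem 2** *Assume (A1)–(A3), condition 4, and $d<n$. Assume also that at every state $x$, the reward plus $\gamma V^*(\text{next state})$ has positive variance under $\pi(x)$. If the data arrive at rate $\beta$, then conditions 1–3 hold, and the maximum-likelihood version of (1) converges w.p. 1 if and only if $\beta\kappa>1$. In particular:*

*(a) At rate $1/2$, it converges w.p. 1 if and only if $\rho(2)<1$. With one action, this says that the non-adaptive algorithm converges in mean square from every start.*

*(b) It converges w.p. 1 at every rate $\beta\in(0,1/2]$ if and only if there is a norm in which all the $A_x$ are non-expansive.*

**Proof** See Appendix A.3.

The criterion in (a) is an eigenvalue test. As in the theory of Markov jump systems (Costa, Fragoso, & Marques, 2005), $\rho(2)$ is the spectral radius of the map $(Q_x)_x\mapsto\big(\sum_yK(x,y)A_y^\top Q_yA_y\big)_x$ on tuples of symmetric matrices.

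**A two-state counterexample.** Take one action, $\gamma=3/4$, all transition probabilities equal to $1/2$, deterministic rewards $r=(-1/2,\,3/2)$, and the single feature $\phi=(1,3)$. Then $V^*=(1,3)$ and $\theta^*=1$. Perform full backups along the actual trajectory, so that $K=p$. This gives

$$A_1=3/2,\qquad A_2=1/2,\qquad \rho(q)=\tfrac12\big[(3/2)^q+(1/2)^q\big],\qquad \kappa=1.$$

Since $A_1A_2<1$, the non-adaptive algorithm converges exponentially fast w.p. 1 from every start. Now estimate the transition probabilities from the same trajectory. Theorems 1(c) and 2 give

$$\limsup_{t\to\infty}\frac{|\theta_t-1|}{\sqrt t}=\infty\quad\text{w.p. 1}.$$

Unboundedness persists under small changes of $p$, $\phi$, $\gamma$ and the step sizes, provided the rewards are adjusted to keep $V^*$ representable. Indeed, $\rho(q)$ is the Perron root of the matrix $K(x,y)|A_y|^q$, so the inequalities $\rho(1/2)<1<\rho(2)$ persist.

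**Small step sizes.** In the same MDP, let $\alpha_1=\alpha_2=\alpha<16/41$. Then $A_1=1+\alpha/2$, $A_2=1-9\alpha/2$, and $\rho(2)=1-4\alpha+41\alpha^2/4<1$, so ARTDP converges w.p. 1. However, $A_1>1$ implies $\kappa<\infty$. Thus, however small $\alpha$ is, the iterates are unbounded w.p. 1 if the data arrive at a rate $\beta\le1/\kappa$.

# 6 CONCLUSIONS

Convergence w.p. 1 does not in general pass from non-adaptive to adaptive asynchronous VI once values are stored in a linear approximator. Under the hypotheses of Theorem 2, one backup per observation requires exactly mean-square stability. A guarantee for all polynomial rates of identification requires exactly that the linearized backups be non-expansive in a common norm, as they are for a look-up table. Convergence in probability holds at all these rates.

Several cases remain open. With more than one action, we assumed (A3) instead of mere convergence w.p. 1. The lower bound does not cover $d=n$, where $D_t=0$. We have not treated ties between optimal actions, backup orders that depend on the current values, or nonlinear approximators.

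# APPENDIX

## A.1 NOTATION

1. We write $e_t=\theta_t-\theta^*$, $b_x=\alpha_x\phi(x)$ and $\mu=\min_{x,y}K(x,y)$. The history up to step $t$ is $\mathcal F_t$. Norms of vectors and matrices are Euclidean and operator norms. The positive constants $c$ and $C$ may change from line to line, and $L\ge1$ is a large constant with $\|A_x\|\le L$ for all $x$.

2. $\Pi_{s,t}=A_{x_s}\cdots A_{x_{t+1}}$, with $\Pi_{t,t}=I$ and $\Pi_k=\Pi_{k,0}$. The symbols $P_x$ and $E_x$ refer to $x_0=x$. For any nonnegative function $f$ of $x_1,x_2,\dots$, we have $E_yf\ge\mu E_xf$.

3. $H_k(q)=\max_xE_x\|\Pi_k\|^q$. This is submultiplicative in $k$, so $\rho(q)=\inf_kH_k(q)^{1/k}$.

4. For $q>0$, put $\nu=\min(1,q)$ and $|Y|_q=(E\|Y\|^q)^{\nu/q}$. This satisfies the triangle inequality, and $|uY|_q=u^\nu|Y|_q$ for $u\ge0$.

5. For a word $w=(y_1,\dots,y_l)$ of states, $A_w=A_{y_l}\cdots A_{y_1}$. The empty word gives $I$.

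6. Write (1) as $e_t=F_{x_t}(e_{t-1};\hat M_t)$. The map $F_x(\cdot\,;M)$ is $L$-Lipschitz and fixes $0$. Moreover,
$$\|F_x(e;\hat M_t)-F_x(e;M)\|\le L\delta_t(1+\|e\|).\tag{2}$$

7. By (A1), there is $\eta_0>0$ such that $\pi(x_t)$ attains the maximum in (1) whenever $\delta_t\le\eta_0$ and $\|e_{t-1}\|\le\eta_0$. In that case
$$e_t=A_{x_t}e_{t-1}+b_{x_t}\xi_t(x_t)+\omega_t,\qquad\|\omega_t\|\le L\delta_t\|e_{t-1}\|,\qquad|\xi_t(x)|\le L\delta_t.\tag{3}$$
With one action we take $\eta_0=\infty$.

## A.2 PROOF OF THEOREM 1

For fixed $k$ and small enough $e_0$, the non-adaptive error is exactly $\Pi_ke_0$. Hence (A3) gives $\kappa>0$. Each $H_k$ is continuous in $q>0$, so the set $\{q:\rho(q)<1\}$ is open. By Jensen's inequality it equals $(0,\kappa)$. Thus $H_k(q)$ decays geometrically in $k$ for each $q<\kappa$. If $\kappa<\infty$, then $1\le\rho(\kappa)\le L^{\kappa-q}\rho(q)$ for all $q<\kappa$, so $\rho(\kappa)=1$.

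Under condition 4, the vectors $A_wv$ with $|w|<d$ span $\mathbb R^d$ for each $v\neq0$. This is because their span grows strictly with the permitted length until it becomes invariant. By compactness, there is $c_*>0$ such that

$$\max_{|w|<d}\|BA_wv\|\ge c_*\|B\|\,\|v\|\quad\text{for all matrices }B\text{ and vectors }v.\tag{4}$$

**Lemma 1** *Assume condition 4 and $\kappa<\infty$. Then $E_x\|\Pi_kv\|^\kappa\ge c\|v\|^\kappa$ and $H_k(\kappa)\le C$ for all $k$, $x$ and $v$.*

**Proof** Let $g_k(x,v)=E_x\|\Pi_kv\|^\kappa$ and $H_k=H_k(\kappa)$. Fix a word $w$ of length $l<d$ and a state $x'$. Restricting to paths that begin with $w$ gives

$$L^{d\kappa}g_k(x,v)\ge g_{k+l}(x,v)\ge\mu^dE_{x'}\|\Pi_kA_wv\|^\kappa.$$

Sum over $w$, apply (4) with $B=\Pi_k$, and maximize over $x'$. This gives $g_k(x,v)\ge cH_k\|v\|^\kappa$. The first claim follows because $H_k\ge\rho(\kappa)^k=1$.

Applying the same inequality twice, with the Markov property, gives $H_{k+l}\ge c^2H_kH_l$. Iterating gives $c^2H_k\le\rho(\kappa)^k=1$. $\square$

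The next lemma concerns the linear recursion with a frozen model error.

**Lemma 2** *Assume condition 4 and $\kappa<\infty$. Let $\xi\in\mathbb R^n$ and $0<D\le\min_v\max_y|\xi(y)-\psi(y)^\top v|$, and let $\eta\ge D$. Define $z_j=A_{x_j}z_{j-1}+b_{x_j}\xi(x_j)$. Then for all $z_0$, all $x$, and all $k\ge C\log(2\eta/D)$,*

$$P_x\Big(\max_{0\le j\le k}\|z_j\|>\eta\Big)\ge c\,(D/\eta)^\kappa.$$

*The constants do not depend on $\xi$, $D$, $\eta$ or $z_0$.*

**Proof** Let $v$ be a unit vector, let $u\ge2$, and let $\tau$ be the first $j$ with $\|\Pi_jv\|>u$. Then $\|\Pi_\tau v\|\le Lu$. Splitting according to whether $\tau\le k$, and using both parts of Lemma 1,

$$c\le E_y\|\Pi_kv\|^\kappa\le C(Lu)^\kappa P_y(\tau\le k)+u^{\kappa/2}H_k(\kappa/2).$$

The last term is at most $c/2$ once $k\ge C\log u$. For such $k$, and with a smaller $c$,

$$P_y\Big(\max_{j\le k}\|\Pi_jv\|>u\Big)\ge cu^{-\kappa}.\tag{5}$$

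Choose $y$ with $|\xi(y)-\psi(y)^\top z_0|\ge D$, and set $z'=A_yz_0+b_y\xi(y)$. Then $\|z'-z_0\|\ge D\min_x\|b_x\|$. Let $h_k(x,z)$ be the probability in the lemma when the recursion starts at $z$.

Run the recursion from $z_0$ and from $z'$ along the same path, with $x_0=y$. The two runs differ by $\Pi_j(z'-z_0)$. If this difference has norm above $2\eta$, one of the runs has norm above $\eta$. By (5), for $k\ge C\log(2\eta/D)$,

$$h_k(y,z_0)+h_k(y,z')\ge c\,(D/\eta)^\kappa.$$

Finally, $h_{k+1}(x,z_0)\ge\mu h_k(y,z')$ by considering $x_1=y$, and $h_{k+1}(x,z_0)\ge\mu h_k(y,z_0)$ by item 2 of A.1. $\square$

**Lemma 3** *Assume condition 1, and let $q$ be an order for which (A3) holds. Then $t^se_t\to0$ in probability for every $s<\beta$, and w.p. 1 for every $s<\beta-1/q$.*

**Proof** Fix $0<\beta'<\beta$ and a time $T$. After time $T$, replace $\hat M_t$ by $M$ whenever $\delta_t>t^{-\beta'}$. The probability that this changes anything tends to $0$ as $T\to\infty$. It therefore suffices to treat the modified process, conditionally on $\mathcal F_T$.

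Choose $k$ so that the constants in (A3) satisfy $(C\lambda^k)^{\nu/q}\le1/4$. For $t\ge T$, let $\bar e$ be the non-adaptive run that starts from $e_t$ at time $t$ and backs up the same states. Then $|\bar e_{t+k}|_q\le\frac14|e_t|_q$. Applying (2) over $k$ steps gives $\|e_{t+k}-\bar e_{t+k}\|\le Ct^{-\beta'}(1+\|e_t\|)$. Hence, for large $t$,

$$|e_{t+k}|_q\le\tfrac12|e_t|_q+Ct^{-\beta'\nu}.$$

It follows that $E\|e_t\|^q=O(t^{-\beta'q})$. Thus $t^se_t\to0$ in probability if $s<\beta'$. If $(\beta'-s)q>1$, then $\sum_tE\|t^se_t\|^q<\infty$, and the convergence holds w.p. 1. $\square$

**Upper bounds.** Lemma 3 gives convergence in probability. With one action, (A3) holds for every $q<\kappa$, so Lemma 3 also gives the upper bound in (c).

For the rest of (a), let $0\le s<s^*$. Choose $q<\kappa$ and $\beta'<\beta$ with $(\beta'-s)q>1$, and set

$$Y_t=\sum_{j=1}^t\|\Pi_{t,j}\|\,j^{-\beta'}.$$

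The triangle inequality for $|\cdot|_q$ and the geometric decay of $H_k(q)$ give $EY_t^q=O(t^{-\beta'q})$. Hence $t^sY_t\to0$ w.p. 1.

Let $\eta_1=\min(1,\eta_0)$. Suppose that $\delta_j\le j^{-\beta'}\le\eta_0$ for all $j>T$. By (3), as long as the errors from time $T$ to time $t-1$ have norm at most $\eta_1$,

$$\|e_t\|\le\|\Pi_{t,T}\|\,\|e_T\|+CY_t.\tag{6}$$

The $q$-th moment of $\sup_t\|\Pi_{t,T}\|$ is at most $\sum_kH_k(q)<\infty$, and $e_T\to0$ in probability. So, with probability tending to one as $T\to\infty$, the supposition holds and the right side of (6) is at most $\eta_1$ for all $t\ge T$. On that event, (6) holds for all $t\ge T$ by induction. Since $\|\Pi_{t,T}\|$ decays geometrically w.p. 1, we conclude that $t^se_t\to0$ w.p. 1.

**Lower bounds.** Fix $J>0$ and $s\in[s^*,\beta)$ such that $Jt^{-s}\le\eta_0$ for all large $t$. We prove that

$$\limsup_{t\to\infty}t^s\|e_t\|\ge J\quad\text{w.p. 1}.\tag{7}$$

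Taking $s=s^*$ and letting $J\to\infty$ gives the rate statements in (b) and (c). If $s^*\le0$, taking $s=0$ and $J=\eta_1$ shows that w.p. 1, $e_t$ does not tend to $0$. It cannot have another limit, since it tends to $0$ in probability.

Divide time into windows $[t_i,t_{i+1}]$, where $t_1=2$, $t_{i+1}=t_i+\lceil C_1\log t_i\rceil$, and $C_1$ is large. Then $t_i=O(i\log i)$, so $\sum_i1/t_i=\infty$.

Call time $j$ *regular* if $\delta_j\le j^{-3\beta/4}$ and $\|\hat M_j-\hat M_{j-1}\|\le j^{-\beta-c_0}$. W.p. 1, all large times are regular. Let $\mathcal E_i\in\mathcal F_{t_{i+1}}$ be the event that some $j$ in window $i$ is irregular or has $\|e_j\|>Jt_i^{-s}$. Since $t_{i+1}/t_i\to1$, it suffices to show that infinitely many $\mathcal E_i$ occur.

Fix $\epsilon>0$. Call window $i$ *ready* if $t_i$ is regular, $\|e_{t_i}\|\le t_i^{-\beta/2}$, and $D_{t_i}\ge\epsilon t_i^{-\beta}$. We claim that for large $i$, with $c$ depending on $\epsilon$ and $J$,

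$$P(\mathcal E_i\mid\mathcal F_{t_i})\ge c/t_i\quad\text{if window }i\text{ is ready}.\tag{8}$$

To prove (8), write $t=t_i$, $k=t_{i+1}-t_i$, $\eta=Jt^{-s}$ and $D=\epsilon t^{-\beta}$. Condition on $\mathcal F_t$, and let $j$ range over the window. Define the frozen recursion

$$z_t=e_t,\qquad z_j=A_{x_j}z_{j-1}+b_{x_j}\xi_t(x_j).$$

Since $s<\beta$ and $C_1$ is large, Lemma 2 applies for large $t$ and gives

$$P\big(\max_j\|z_j\|>2\eta\big)\ge c\,(D/\eta)^\kappa.\tag{9}$$

We next compare $e_j$ with $z_j$. Let $G_j\in\mathcal F_j$ be the event that times $t,\dots,j$ are regular and $\|e_t\|,\dots,\|e_{j-1}\|\le\eta$. Put

$$u_j=\big(e_j-A_{x_j}e_{j-1}-b_{x_j}\xi_t(x_j)\big)\mathbf 1_{G_j},\qquad\Delta_j=\sum_{l=t+1}^j\Pi_{j,l}u_l.$$

On $G_j$ we have $e_l=z_l+\Delta_l$ for $t\le l\le j$. By (3) and regularity,

$$\|u_j\|\le C\big(kt^{-\beta-c_0}+t^{-3\beta/4}(\|z_{j-1}\|+\|\Delta_{j-1}\|)\big).$$

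Take $\nu=\min(1,\kappa)$. By (A2) and Lemma 1, $|\Pi_{j,l}Y|_\kappa\le C|Y|_\kappa$ for every $\mathcal F_l$-measurable vector $Y$. In particular,

$$|z_j|_\kappa\le C\big(t^{-\beta\nu/2}+kt^{-3\beta\nu/4}\big)\le Ct^{-\beta\nu/2}.$$

The finite quantity $Z=\max_j|\Delta_j|_\kappa$ therefore satisfies

$$Z\le Ck\big((kt^{-\beta-c_0})^\nu+t^{-5\beta\nu/4}+t^{-3\beta\nu/4}Z\big).$$

Since $k=O(\log t)$, this gives $Z\le t^{-(\beta+c_1)\nu}$ for large $t$, where $c_1=\frac12\min(c_0,\beta/4)$. By Markov's inequality,

$$P\big(\max_j\|\Delta_j\|>\eta\big)\le k\,t^{-(\beta+c_1)\kappa}\eta^{-\kappa}=o\big((D/\eta)^\kappa\big).\tag{10}$$

Outside $\mathcal E_i$, every $G_j$ holds and $\|z_j\|\le\eta+\|\Delta_j\|$. Subtracting (10) from (9) thus gives $P(\mathcal E_i\mid\mathcal F_t)\ge c(D/\eta)^\kappa$. This proves (8), because $(\beta-s)\kappa\le1$.

By (8) and Lévy's conditional Borel–Cantelli lemma, infinitely many $\mathcal E_i$ occur almost surely on the event $\{\sum_{i\text{ ready}}1/t_i=\infty\}$. To bound the probability of its complement, set

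$$U_m=\frac{\sum_{i\le m}t_i^{-1}\mathbf 1\{i\text{ is not ready}\}}{\sum_{i\le m}t_i^{-1}}.$$

On the complement, $U_m\to1$. By Fatou's lemma and Lemma 3, its probability is at most

$$\liminf_mEU_m\le\limsup_iP(i\text{ is not ready})\le\limsup_tP(D_t<\epsilon t^{-\beta}).$$

By condition 3, this tends to $0$ with $\epsilon$. This proves (7) and the theorem. $\square$

## A.3 PROOF OF THEOREM 2

Represent the observations of the different state-action pairs as independent i.i.d. sequences. Condition 1 follows from the law of the iterated logarithm. One observation changes an estimate by $O(t^{-2\beta})$, which gives condition 2.

The error $\xi_t(x)$ is the mean of $N_t(x,\pi(x))$ centered i.i.d. variables with positive variance. By Anscombe's central limit theorem for random indices, $t^\beta\xi_t$ converges in distribution to a Gaussian vector with independent non-degenerate coordinates. Since $d<n$, the vectors $(\psi(x)^\top v)_x$ form a proper subspace of $\mathbb R^n$, and the limit lies outside it w.p. 1. This gives condition 3. Theorem 1 now gives the criterion $\beta\kappa>1$.

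For (a), recall that $\kappa>2$ if and only if $\rho(2)<1$. With one action, the non-adaptive error is $\Pi_te_0$. Mean-square convergence from every start then means $H_k(2)\to0$, which by submultiplicativity is equivalent to $\rho(2)<1$.

For (b), convergence at every rate is equivalent to $\kappa=\infty$. A common non-expansive norm exists if and only if the products $A_w$ are bounded; in that case $\sup_w\|A_wv\|$ is such a norm. If the products are bounded, then $H_k(q)\le C^{q-q'}H_k(q')$ for $q>q'$, so $\kappa=\infty$.

If they are unbounded, choose a word $u$ with $\|A_u\|\ge2/c_*$, and let $l=|u|+d$. By (4), the norm of any vector can be doubled by a word of length at most $l$. Hence $\sup_kH_k(q)\ge(2^q\mu^l)^j$ for every $j$. The right side is unbounded in $j$ when $q$ is large, so $\kappa<\infty$. $\square$

Finally, we justify the remark that with one action, (A3) is equivalent to convergence w.p. 1 from every start. One direction follows by summing (A3) over $t$. For the other we use a lemma of Bougerol and Picard (1992). It states that if $(B_j)$ is a stationary ergodic sequence of square matrices with $E\log^+\|B_1\|<\infty$ and $\|B_1\cdots B_k\|\to0$ w.p. 1, then $\lim_kk^{-1}\log\|B_1\cdots B_k\|<0$.

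Apply this to $B_j=A_{x_j}^\top$ under the stationary distribution of $K$, which charges every state. By Fatou's lemma, $\max_xE_x\log\|\Pi_k\|<0$ for some $k$. Then $H_k(q)<1$ for small $q>0$, which gives (A3).
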